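# The Worst-Case Price of Stability in Constraint Violation Probability Minimization Is Two under Symmetric Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive controller that minimizes the probability of constraint violation should also stabilize the plant. We show that these goals conflict and determine by how much. We consider stable linear systems with polytopic constraints, truncated Gaussian disturbances, and a terminal set that is robustly invariant under zero input. Probabilities are evaluated at each measured state. We construct systems with symmetric disturbances in which every stabilizing controller must, at some state, accept a certain violation, although the minimal violation probability there is at most $1/2+\varepsilon$ for all long horizons. Hence no factor below two can be guaranteed. Without symmetry, no finite factor can be guaranteed. A second construction, with a horizon matched to the system, shows that exact minimization can fail to stabilize at arbitrarily small risk. Finally, for symmetric disturbances, an input-to-state stabilizing controller defined by two convex programs attains the factor two.

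## I. Introduction

After an unexpected disturbance, a constrained system may be in a state from which safety cannot be guaranteed. Model Predictive Control (MPC) with constraint violation probability minimization (CVPM) then selects the input sequence that is least likely to violate a constraint. Performance is used only to break ties.

Fink, Brüdigam, Wollherr, and Leibold [1] formulate this scheme for linear systems with polytopic constraints. Their stability analysis concerns a modified scheme, in which the target set is changed and the probability is replaced by a quadratic distance. They give no bound on the resulting increase in violation probability. This leaves two questions: whether a modification is necessary, and how close to the minimal probability a stabilizing controller can stay.

### A. Related Work

CVPM was introduced in [2] for a norm constraint on the next predicted step, with a proof of convergence. The closest work to ours is [1], which treats the joint violation probability over the horizon.

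Stochastic MPC usually prescribes a risk level instead of minimizing it, see, e.g., [3]. Symmetric unimodal disturbances are used in [4], [5] to obtain closed-loop chance constraint guarantees, conditioned on the initial state. The scheme in [6] conditions on the measured state and relaxes the constraints when necessary. These guarantees refer to a prescribed level, not to the smallest violation probability available at the current state. Log-concavity of the open-loop safety probability follows from Prékopa's theorem [7] and is exploited in stochastic reachability [8].

For deterministic systems, it is classical that hard output constraints can destabilize MPC [9], that non-minimum-phase zeros obstruct constrained stabilization [10], and that soft constraints restore stability [11]. Our first construction borrows such a zero. However, a deterministic obstruction gives no lower bound for CVPM, because a controller loses nothing at a state where every input sequence fails. We need an obstruction at states where a fixed input sequence succeeds almost half of the time. We are not aware of an earlier bound of this kind.

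### B. Contribution and Structure

We prove three results for stable plants with truncated Gaussian disturbances and a terminal set that is robustly invariant under zero input.

1. No stabilizing design can guarantee less than twice the minimal violation probability on all systems with symmetric disturbances. Without symmetry, no finite factor is possible (Theorem 1).
2. For suitable systems and horizons, exact CVPM keeps the undisturbed state away from the origin although the violation probability stays arbitrarily small (Theorem 2).
3. For symmetric disturbances, the factor two is compatible with input-to-state stability (ISS), so the lower bound is sharp (Theorem 3).

Section II states the problem. Section III gives the constructions, and Section IV establishes their properties. Section V examines the quadratic program of [1] on an example. Sections VI and VII contain a discussion and the conclusion.

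### C. Notation

We write $a_+=\max\{a,0\}$, componentwise for vectors, and $\|x\|_Q^2=x^\top Qx$. The successor of a state $x$ is $x^+$, the Minkowski sum is $\oplus$, and $\Phi$ is the standard normal distribution function. Polytopes are compact. A trajectory is *undisturbed* if $w_t=0$ for all $t$.

## II. Problem Setup

### A. System Dynamics

Consider
$$x_{t+1}=Ax_t+Bu_t+Gw_t,\qquad u_t\in\mathcal U,$$
with state constraint set $\mathcal X\subset\mathbb R^n$ and terminal set $\mathcal X_f\subseteq\mathcal X$.

**Assumption 1.** The matrix $G$ is nonsingular. The $w_t$ are independent. Each has the law $\mathcal N(0,\Sigma_w)$, $\Sigma_w\succ0$, conditioned on a polytope $\mathcal W$ with the origin in its interior.

**Assumption 2.** The matrix $A$ is Schur stable. The sets $\mathcal U,\mathcal X,\mathcal X_f$ are polytopes with the origin in their interiors, and $A\mathcal X_f\oplus G\mathcal W\subseteq\mathcal X_f$.

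**Assumption 3.** The disturbance is symmetric, i.e., $\mathcal W=-\mathcal W$.

### B. Model Predictive Control

A *plan* is a sequence $\mathbf u=(u_0,\dots,u_{N-1})\in\mathcal U^N$. For the initial state $x$, let
$$P(x,\mathbf u)=\Pr\big((x_1,\dots,x_N)\notin\mathcal X^{N-1}\times\mathcal X_f\big),\qquad P^*(x)=\min_{\mathbf u\in\mathcal U^N}P(x,\mathbf u).$$

Since $G$ is nonsingular, each constraint holds with equality with probability zero. Thus $P$ is continuous and the minimum exists. Marginals of log-concave functions are log-concave [7], so $1-P$ is log-concave in $(x,\mathbf u)$.

A *controller* selects a plan $\mathbf u_t$ at each time and applies its first entry. The selection may depend on time and on the entire past.

### C. Problem Statement

**Definition 1.** A controller is *$c$-minimal* if $P(x_t,\mathbf u_t)\le c\,P^*(x_t)$ at every time on every closed-loop trajectory.

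The exact scheme [1, Problem 1] is $1$-minimal, whatever its cost function.

**Definition 2.** A controller is *stabilizing* if every undisturbed closed-loop trajectory starting in $\mathcal X$ converges to the origin.

This is weaker than ISS, so our lower bounds apply to every ISS design.

**Problem 1.** Find the smallest $c$ such that every system satisfying the assumptions has, for every horizon, a stabilizing $c$-minimal controller.

## III. Method

We construct two systems for the lower bounds and one controller for the upper bound.

### A. A System with a Barrier

The first system has a slow state that must pass a certain level on its way to the origin. Without disturbances, this passage violates an output constraint. The disturbance is filtered so that a single favorable event, of probability almost $1/2$, permits the entire passage.

Fix $\varepsilon\in(0,1/2)$. Let $\omega$ be standard normal, conditioned on $[-1,1]$ in the *symmetric version* and on $[-1,1/2]$ in the *asymmetric version*. Let $v$ be its variance. Choose, in this order, $\lambda\ge1$, $\theta\in(0,1]$, and positive integers $\tau_1,\tau$ such that
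$$\frac{2}{\lambda^2}\le\frac\varepsilon2,\qquad \Phi\Big(\!-\frac{6\theta}{\sqrt v}\Big)>\frac{1-\varepsilon}2,\qquad \frac{\lambda(\tau_1+1)}{2^{\tau_1}}\le\theta,\qquad \theta(\tau-\tau_1)\ge2\lambda\tau_1+30\lambda. \tag{1}$$
For a large integer $K$, set
$$\Lambda=1+\tfrac1K,\qquad T=\tau K,\qquad \bar u=5\lambda\tau e^\tau\sqrt K,\qquad Z=\sum_{i=1}^T\Lambda^i,$$
$$L=K(\bar u+2Z+2),\qquad a=1-\tfrac1L,\qquad \eta=\frac1{L+TZ+1}.$$

The state is $x=(s,r_1,\dots,r_T,y)$, with dynamics
$$\begin{aligned}
s^+&=as+u+\eta w^s,\\
r_1^+&=\omega,\qquad r_{i+1}^+=r_i+\eta w^{r}_{i+1},\\
y^+&=(\Lambda-a)s-u+\textstyle\sum_{i=1}^T\Lambda^ir_i+\eta w^y.
\end{aligned}\tag{2}$$
All disturbance components are independent. Those other than $\omega$ are standard normal conditioned on $[-1,1]$, and only serve to make $G$ nonsingular. The sets are $\mathcal U=[-\bar u,\bar u]$ and
$$\mathcal X=\{|s|\le3L,\ |r_i|\le2,\ -4L\le y\le L/K\},$$
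$$\mathcal X_f=\{|s|\le1,\ |r_i|\le1+i/T,\ |y|\le L/K\}.$$

The transfer function from $u$ to $y$ has a zero at $\Lambda>1$. The impulse response from $\omega$ to $y$ grows at exactly this rate for $T$ steps. We call
$$\mathcal B=\{x:\ 2K\le s-L\le K^{3/2},\ r=0\}$$
the *barrier*.

### B. A System with a Low-Risk Trap

In the second system, reaching the terminal set involves many small risks. Postponing the maneuver by one step makes these risks more strongly correlated. This lowers the probability that at least one of them materializes, so CVPM postpones forever.

For a large integer $m$, let $N=4m+2$, $b=m^{-2}$, and $\Delta=m^{-9/4}$. Define
$$Y_t=\Delta\min\{t+1,\ m,\ 3m+1-t\}\quad(0\le t<N),\qquad Y_N=-1/m,$$
and $g_t=Y_t-Y_{t+1}$. The state is $(q,r,y)\in\mathbb R^{N-1}\times\mathbb R^{2m}\times\mathbb R$. For $\eta\in(0,1/N]$, the dynamics are
$$\begin{aligned}
q_1^+&=u+\eta w^q_1,\qquad q_{i+1}^+=q_i+\eta w^q_{i+1},\\
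r_1^+&=\omega,\qquad r_{i+1}^+=r_i+\eta w^r_{i+1},\\
y^+&=g_0u+\textstyle\sum_{i=1}^{N-1}g_iq_i+b\sum_{i=m+1}^{2m}r_i+\xi/2.
\end{aligned}\tag{3}$$
All disturbance components, including $\omega$ and $\xi$, are independent with law $\mathcal N(0,\eta^{-2})$ conditioned on $[-1,1]$. The sets are $\mathcal U=[-1,1]$ and
$$\mathcal X=\{|q_i|\le2,\ |r_i|\le2,\ -3\le y\le\tfrac12+\tfrac1m+(N+1)\eta\},$$
$$\mathcal X_f=\mathcal X\cap\{|q_i|\le i\eta,\ |r_i|\le1+i\eta\}.$$

### C. Worst-Tail CVPM-MPC

For the upper bound, we charge each plan for the risk of all its tails. Let $F=-\log(1-P)$, and define the shift
$$\mathcal S(x,\mathbf u)=\big(Ax+Bu_0,\ (u_1,\dots,u_{N-1},0)\big).$$
For $\varepsilon\in(0,1]$ and $\rho=(1+\varepsilon)^{1/N}$, set
$$\bar F(x,\mathbf u)=\sup_{k\ge0}\rho^kF\big(\mathcal S^k(x,\mathbf u)\big),\qquad M(x)=\min_{\mathbf u\in\mathcal U^N}\bar F(x,\mathbf u).\tag{4}$$
Exponential weights are a classical way to enforce a decay rate [12].

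If $F(x,\mathbf u)<\infty$, the undisturbed state at time $N$ lies in a fixed bounded set. By Assumption 2, all terms in (4) beyond a fixed index then vanish. Hence $\bar F$ is a maximum of finitely many terms. Both $\bar F$ and $M$ are therefore convex, and continuous as maps into $[0,\infty]$.

Let $Q,R\succ0$ and $A^\top Q_fA+Q=Q_f$. With $\bar x_k$ denoting the undisturbed prediction, the cost is
$$J(x,\mathbf u)=\sum_{k=0}^{N-1}\big(\|\bar x_k\|_Q^2+\|u_k\|_R^2\big)+\|\bar x_N\|_{Q_f}^2.$$
The controller selects the plan
$$\pi(x)=\begin{cases}\arg\min\{J(x,\mathbf u):\ \mathbf u\in\mathcal U^N,\ \bar F(x,\mathbf u)\le M(x)\}&\text{if }M(x)\le2,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$
The minimizer is unique because $J$ is strictly convex in $\mathbf u$.

## IV. Properties

### A. The Factor Two Is Necessary

We first bound the minimal violation probability in the barrier.

**Lemma 1.** For all sufficiently large $K$, system (2) satisfies Assumptions 1 and 2. For all $x\in\mathcal B$ and $N\ge N_0:=T+\lceil L\rceil+1$, we have $P^*(x)\le1/2+\varepsilon$ in the symmetric version and $P^*(x)\le\varepsilon$ in the asymmetric version.

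*Proof.* See Appendix A. ∎

It remains to show that the barrier cannot be avoided.

**Theorem 1.** For every $\varepsilon\in(0,1/2)$, there are a single-input system satisfying Assumptions 1–3, a state $x_0\in\mathcal X$, and an integer $N_0$ with the following property. Every undisturbed trajectory from $x_0$ with inputs in $\mathcal U$ that converges to the origin has a time $t$ at which
$$Ax_t+Bu_t+Gw\notin\mathcal X\quad\text{for all }w\in\mathcal W,$$
although
$$P^*(x_t)\le\tfrac12+\varepsilon\quad\text{for all }N\ge N_0.$$
For these horizons, no stabilizing controller is $c$-minimal with $c<2/(1+2\varepsilon)$.

If Assumption 3 is dropped, the same holds with $P^*(x_t)\le\varepsilon$, and every $c<1/\varepsilon$ is excluded.

*Proof.* Take system (2) with $x_0=(L+2K,0,0)$, and write $d_t=s_t-L$. On an undisturbed trajectory, $r_t=0$ and $d_{t+1}=ad_t+u_t-1$.

Since $d_t\to-L$, there is a first $t$ with $d_{t+1}<2K$. As $a\ge1/2$ and $\bar u=O(\sqrt K)$,
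$$2K\le d_t\le2(2K+\bar u+1)\le K^{3/2}$$
for large $K$. Thus $x_t\in\mathcal B$, and Lemma 1 bounds $P^*(x_t)$.

For every $w\in\mathcal W$, the $y$-component of $Ax_t+Bu_t+Gw$ is at least
$$L/K+\Lambda d_t-d_{t+1}-\eta>L/K+2-\eta>L/K.$$
Every plan beginning with $u_t$ therefore has violation probability one. ∎

**Remark 1.** The violation occurs in the very next step, so no later action can prevent it. Hence Theorem 1 remains true if plans are replaced by feedback policies, since this can only decrease $P^*$.

### B. Exact Minimization Fails at Small Risk

Under symmetry, Theorem 1 concerns risks near $1/2$. We now show that restricting attention to small risks does not make exact CVPM stable.

**Lemma 2.** For every $p\in(0,1)$, there are $m$, $\eta$, and $\kappa\in(0,1/2)$ such that system (3) satisfies Assumptions 1–3 and the following holds. At every state in
$$\mathcal T=\{x:\ q\in[1-\kappa,1]^{N-1},\ r=0\},$$
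we have $P^*(x)\le p$, and every plan with $P(x,\mathbf u)\le(1+\eta)P^*(x)$ has $u_0\ge1-\kappa$.

*Proof.* See Appendix B. ∎

**Theorem 2.** For every $p\in(0,1)$, there are a single-input system satisfying Assumptions 1–3, a horizon $N$ with $A^N=0$, a state $x_0\in\mathcal X$, and $c>1$ with the following property. Under every $c$-minimal controller, the undisturbed trajectory from $x_0$ satisfies
$$P^*(x_t)\le p\quad\text{and}\quad\|x_t\|_\infty\ge1/2\qquad\text{for all }t.$$
In particular, exact CVPM is not stabilizing for this system and horizon.

*Proof.* Take the system of Lemma 2, $c=1+\eta$, and $x_0=(\mathbf 1,0,0)\in\mathcal T$. An input in $[1-\kappa,1]$ keeps the undisturbed state in $\mathcal T$, so both bounds follow by induction. Both shift registers in (3) have length less than $N$, which gives $A^N=0$. ∎

**Remark 2.** The systems in Theorems 1 and 2 also satisfy Assumptions 1–5 of [1], after enlarging $N_0$ if necessary. Indeed, our Assumption 2 keeps the propagated disturbances in $\mathcal X_f$. It also implies the terminal condition of [1] whenever $A^NG\mathcal W\subseteq G\mathcal W$, which holds for (3) and, for large $N$, for (2).

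### C. The Factor Two Is Sufficient

Below $1/2$, symmetry limits how much the risk of a plan can grow while it is executed without disturbances.

**Lemma 3.** Let Assumptions 1–3 hold and let $P(x,\mathbf u)=p<1/2$. Then
$$1-P\big(\mathcal S^k(x,\mathbf u)\big)\ge\max\{e^{-1},\sqrt{1-2p}\}\qquad\text{for all }k\ge0,$$
and $P(\mathcal S^k(x,\mathbf u))=0$ for $k\ge N$.

*Proof.* See Appendix C. ∎

**Lemma 4.** Under Assumptions 1–3, the closed loop with controller (5) is ISS. More precisely, there are $C>0$ and $\mu\in(0,1)$ such that
$$\|x_t\|\le C\mu^t\|x_0\|+C\sup_j\|w_j\|$$
for all $x_0\in\mathbb R^n$ and all disturbance sequences in $\mathcal W$.

*Proof.* See Appendix D. ∎

Together, these lemmas give the matching upper bound.

**Theorem 3.** Let Assumptions 1–3 hold. For every $N\ge1$ and $\varepsilon\in(0,1]$, controller (5) is $2$-minimal and renders the closed loop ISS. Moreover, whenever $P^*(x)<1/2$,
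$$P(x,\pi(x))\le1-\Big(\max\big\{e^{-1},\sqrt{1-2P^*(x)}\big\}\Big)^{1+\varepsilon}.\tag{6}$$

*Proof.* ISS is Lemma 4. If $P^*(x)\ge1/2$, then $P\le2P^*$ holds for every plan. Otherwise, Lemma 3 applied to a minimizer of $P$ gives
$$M(x)\le(1+\varepsilon)\min\{1,-\tfrac12\log(1-2P^*(x))\}\le2.$$
Thus the first case of (5) applies, and $F(x,\pi(x))\le M(x)$ yields (6). Since $(1+\varepsilon)/2\le1$, the right side of (6) is at most $2P^*(x)$. ∎

The answer to Problem 1 is therefore $c=2$ under Assumptions 1–3. Under Assumptions 1 and 2 alone, no finite $c$ exists.

## V. Example

We show that the quadratic program of [1, Sec. III-B] has no finite factor, even under Assumptions 1–3. Outside the set $\mathcal X_S=\{x:P^*(x)=0\}$, that program minimizes a positive definite distance between the undisturbed prediction and $\mathcal X_S^N$.

Let $N=3$, $0<\eta\le1/10$, $\Sigma_w=I$, $\mathcal W=[-1,1]^4$, $\mathcal U=[-2,2]$, and
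$$s^+=\eta w_1,\qquad q^+=s-u+\eta w_2,\qquad y_1^+=u+\eta w_3,\qquad y_2^+=q+w_4.$$
Take
$$\mathcal X=\{|s|\le3,\ |q|\le3,\ |y_1|\le1,\ |y_2|\le2\},\qquad \mathcal X_f=\mathcal X\cap\{|s|\le\tfrac12,\ |q|\le1\}.$$
Assumptions 1–3 hold. Consider $x=(2+2\eta,0,0,0)$.

The plan $(1-\eta,0,0)$ fails only if $w_4>1-4\eta$ at time $1$. Hence $P^*(x)\le2\eta$. On the other hand, $x\notin\mathcal X_S$. Robustly satisfying the constraint on $y_1$ requires $u_0\le1-\eta$, and then $q^+>1$, which puts $y_2$ at risk.

The plan $(1+2\eta,0,0)$ produces the undisturbed states $(0,1,1+2\eta,0)$, $(0,0,0,1)$, and $0$. All lie in $\mathcal X_S$, so the quadratic program has value zero. Every state in $\mathcal X_S$ has $q\le1$, so every minimizer has $u_0\ge1+2\eta$. Then $y_1^+>1$ for all disturbances.

At this state the quadratic program has violation probability $1$, whereas controller (5) has violation probability at most $4\eta$.

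## VI. Discussion

Theorems 1 and 2 show that a modification of exact CVPM, such as the one made in [1], is unavoidable if stability is required in general.

For symmetric disturbances, $1/2$ is a sharp threshold. Below it, (6) guarantees a success probability of at least $e^{-1-\varepsilon}$, in every dimension and for every horizon. Arbitrarily close above it, stability can force the success probability to zero.

At small risk the loss is mild, since (6) equals $(1+\varepsilon)P^*+O((P^*)^2)$. Theorem 2 shows that it cannot be removed entirely. We have not determined its exact order as $P^*\to0$.

The scope of the results is as follows.

- The lower bounds use the undisturbed trajectory, which every ISS estimate must cover. They do not say how often a noisy trajectory meets the critical states.
- The dimensions of (2) and (3) grow as $\varepsilon$ and $p$ decrease. The optimal factor in a fixed dimension remains open.
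- Theorem 3 uses a terminal set that is invariant under zero input and a Lyapunov terminal weight. In [1], these are a control invariant set and a Riccati weight.
- The programs (4) and (5) are convex but contain exact probabilities. We make no claim about real-time computation.

## VII. Conclusion

Minimal constraint violation probability and stability are in general incompatible. For stable linear plants with symmetric truncated Gaussian disturbances and a terminal set that is robustly invariant under zero input, the worst-case price of stability is exactly a factor of two. Without symmetry it is unbounded.

## Appendix A: Proof of Lemma 1

Throughout, $K\ge\max\{2,\theta^{-2}\}$. Then $\Lambda\le3/2$, $2\le\Lambda^K\le e$, and $0<\Lambda-a\le1$.

*Step 1: The assumptions.* The eigenvalues of $A$ are $a$ and $0$, and $G$ is diagonal with positive entries. Let $x\in\mathcal X_f$ and $u=0$. The bounds on $s$ and $r$ are preserved because $\eta\le\min\{1/L,1/T\}$. Also $|y^+|\le1+2Z+\eta\le L/K$. Thus $\mathcal X_f$ is robustly invariant.

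*Step 2: An input sequence.* Fix $x\in\mathcal B$. We prescribe the undisturbed trajectory $\bar s_t$ of $s$. Write
$$d_t=\bar s_t-L,\qquad \ell_t=d_{t+1}-\Lambda d_t,\qquad T_1=\tau_1K,\qquad D=6\lambda\Lambda^T\sqrt K.$$
The trajectory has three phases:
$$\begin{aligned}
\ell_t&=2\lambda\sqrt K\Lambda^t&&(0\le t<T_1),\\
\ell_t&=-\theta\sqrt K\Lambda^t&&(T_1\le t<T),\\
\bar s_{t+1}&=(\bar s_t-D)_+&&(t\ge T).
\end{aligned}$$
For $t\le T$ we have $d_t=\Lambda^t\big(d_0+\sum_{j<t}\Lambda^{-j-1}\ell_j\big)$. Therefore
$$|d_t|\le e^\tau K^{3/2}(1+2\lambda\tau)\le L,$$
and the last inequality in (1) gives
$$d_T\le\Lambda^TK^{3/2}(1-30\lambda/\Lambda)\le-18\lambda\Lambda^TK^{3/2}=-3KD.\tag{7}$$

It follows that $0\le\bar s_t\le2L$ for all $t$. The increment $d_{t+1}-d_t$ equals $\ell_t+d_t/K$ in the first two phases and has size at most $D$ in the third. In all cases its size is at most $4\lambda\tau e^\tau\sqrt K$. Hence the required input $u_t=d_{t+1}-d_t+\bar s_t/L$ lies in $\mathcal U$.

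*Step 3: Reduction to one family of inequalities.* Apply this input sequence to the disturbed system. Then $|s_t-\bar s_t|\le\eta L\le1$, and the register $r$ always satisfies the bounds of $\mathcal X_f$. Also $y_{t+1}\ge-3L-\bar u-2Z-1\ge-4L$. For $t\ge N_0-1$ we have $\bar s_t=u_t=0$, so $x_t\in\mathcal X_f$ for all $t\ge N_0$. Only the upper bound on $y$ can fail.

Define
$$S_t=\sum_{j<t}\Lambda^{-j}\omega_j,\qquad z_t=\Lambda^t\big(S_t-S_{(t-T)_+}\big).$$
The contribution of $\omega$ to $y_{t+1}$ is $z_t$. The other disturbances contribute at most $\eta(L+TZ+1)=1$. Thus $y_{t+1}\le L/K-\ell_t+z_t+1$, and no constraint is violated if
$$z_t\le\ell_t-1\qquad\text{for all }t\ge0.\tag{8}$$

*Step 4: Two events.* Let $\tilde S_t=S_t-\mathbb ES_t$. Since $v\le1$ and $(1-\Lambda^{-2})^{-1}\le K$, the variance of $\tilde S_t-\tilde S_k$ is at most $K\Lambda^{-2k}$ for $t\ge k$. Let $E_1$ be the event that
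$$\sup_{t\ge jK}|\tilde S_t-\tilde S_{jK}|\le\lambda(j+1)\sqrt K\,\Lambda^{-jK}\qquad\text{for all integers }j\ge0.$$
Kolmogorov's maximal inequality gives
$$\Pr(E_1^c)\le\lambda^{-2}\sum_{j\ge0}(j+1)^{-2}\le\varepsilon/2.$$

Let $E_2=\{S_{T_1}\le-3\theta\sqrt K\}$. In the symmetric version, the summands of $S_{T_1}$ are independent, centered, and bounded by one. By the Lindeberg central limit theorem, $S_{T_1}/\sqrt K$ converges in law as $K\to\infty$ to a centered normal variable with variance $v(1-e^{-2\tau_1})/2\ge v/4$. By (1), $\Pr(E_2)\ge(1-\varepsilon)/2$ for large $K$.

In the asymmetric version, $\mathbb E\omega<0$ and $\mathbb ES_{T_1}\le K\tau_1e^{-\tau_1}\mathbb E\omega$, while the variance of $S_{T_1}$ is at most $K$. By Chebyshev's inequality, $\Pr(E_2)\ge1-\varepsilon/2$ for large $K$.

*Step 5: Inequality (8) holds on $E_1\cap E_2$.* Since $\mathbb E\omega\le0$, we have $S_t-S_k\le\tilde S_t-\tilde S_k$ for $t\ge k$.

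For $t<T_1$, the case $j=0$ of $E_1$ gives $z_t\le\lambda\sqrt K\Lambda^t\le\ell_t-1$.

For $T_1\le t<T$, the case $j=\tau_1$ together with $E_2$ and (1) gives $S_t\le-2\theta\sqrt K$. Thus $z_t\le\ell_t-\theta\sqrt K\le\ell_t-1$.

For $t\ge T$, take $j=\lfloor(t-T)/K\rfloor$. Both $t$ and $t-T$ are at least $jK$, so
$$z_t\le2\lambda(j+1)\sqrt K\,\Lambda^{t-jK}\le D\Big(1+\frac{t-T}K\Big).$$
If $\bar s_t>0$, then $d_t=d_T-(t-T)D$, and (7) gives
$$\ell_t\ge-D-\frac{d_t}K\ge D\Big(2+\frac{t-T}K\Big)\ge z_t+1.$$
If $\bar s_t=0$, then $\ell_t=L/K\ge Z+1\ge z_t+1$.

Hence $P^*(x)\le\Pr(E_1^c)+\Pr(E_2^c)$, which proves both bounds. ∎

## Appendix B: Proof of Lemma 2

Take $m$ large. Then $\sum_t|g_t|\le N\Delta+1/m\le1$, and $|g_t|\le\Delta$ for $t\le N-2$.

*Step 1: The assumptions.* The matrix $A$ is nilpotent and $G$ is diagonal with positive entries. Under zero input, the bounds of $\mathcal X_f$ on $q$ and $r$ are preserved, and
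$$-3\le y^+\le(N-1)\eta+\frac{1+2m\eta}{m}+\frac12 .$$
Thus Assumptions 1–3 hold.

Now consider an initial state with $q\in[-1,1]^{N-1}$ and $r=0$. At time $N$, the entry $q_i$ differs from $u_{N-i}$ by at most $i\eta$. Therefore
$$P(x,\mathbf u)<1\quad\Longrightarrow\quad|u_k|\le2N\eta\ \text{ for all }k\ge1.\tag{9}$$
For a plan $(\theta,0,\dots,0)$, only the upper bound on $y$ can fail.

*Step 2: The limit model.* As $\eta\to0$, the densities of $\omega$ and $\xi$ converge uniformly to the uniform density on $[-1,1]$. In this limit, integrating over $\xi$ shows that the plan $(\theta,0,\dots,0)$ succeeds with probability
$$\sigma(q,\theta)=\mathbb E\prod_{t=0}^{N-1}\psi\Big(g_t\theta+\sum_{i>t}g_iq_{i-t}-\frac1m+z_t\Big).$$
Here $\psi(y)=\min\{1,(1-y)_+\}$ and $z_t=b\sum_{i=m+1}^{2m}\omega_{t-i}$, with $\omega_j=0$ for $j<0$. The function $\sigma$ is log-concave [7]. Put
$$f(\theta)=\sigma(\mathbf 1,\theta)=\mathbb E\prod_{t=0}^{N-1}\psi\big(\theta Y_t+(1-\theta)Y_{t+1}+z_t\big).$$

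Let $\theta\in[0,1]$. For $t\le m$, the argument of $\psi$ is deterministic and lies in $(0,1)$. For $t>m$, it has a density. By dominated convergence, $\sigma$ is continuously differentiable near each point $(\mathbf 1,\theta)$. We show that $f'(1)>0$.

Let $h=m\Delta=m^{-5/4}$, and let $z_t^\circ$ be $z_t$ with $\omega_0$ replaced by zero. The event
$$\Omega=\{|z_t^\circ|\le h/2\text{ for all }t<N\}$$
is independent of $\omega_0$. Hoeffding's inequality gives $\Pr(\Omega^c)\le2Ne^{-\sqrt m/8}$.

On $\Omega$ we have $|z_t|<h$, because $b<h/2$. So every factor in $f$ is at least $1-2h$. The factor with $t=N-1$ equals one on $\Omega$, since $Y_N\le Y_{N-1}=-h$. In particular,
$$1-f(1)\le2Nh+\Pr(\Omega^c)=O(m^{-1/4}).\tag{10}$$

*Step 3: Postponing lowers the risk.* Let $f^\circ=\mathbb E\prod_{t<N}\psi(Y_t+z_t^\circ)$. The processes $(z_{t+1}^\circ)_t$ and $(z_t)_t$ have the same law. Moreover, $Y_0=\Delta$ and $Y_N+z_{N-1}\le0$. Hence $f^\circ=(1-\Delta)f(0)$.

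In $f(1)$, the variable $\omega_0$ occurs in exactly the $m$ factors with $m<t\le2m$, where $Y_t=h$. On $\Omega$ these factors equal $(1-h-z_t^\circ)-b\omega_0$. Expand their product and average over $\omega_0$. The odd powers vanish, the even powers contribute nonnegatively, and $\mathbb E\omega_0^2=1/3$. Keeping the quadratic term gives
$$f(1)-f^\circ\ge\Pr(\Omega)(1-2Nh)\binom m2\frac{b^2}3-\Pr(\Omega^c).$$
Since $\Delta=o(m^{-2})$, we obtain
$$f(1)-f(0)\ge\big(\tfrac16-o(1)\big)m^{-2}.\tag{11}$$

*Step 4: The derivative is almost constant.* We have
$$f'(\theta)=-\mathbb E\sum_tg_tI_t(\theta)\Pi_t(\theta),$$
where $I_t$ indicates that the argument of factor $t$ is positive, and $\Pi_t$ is the product of the other factors. On $\Omega$, the term $t=N-1$ vanishes and $|\Pi_t(\theta)-\Pi_t(1)|\le N\Delta$.

For $t\le m$ the indicator is constant. For $m<t\le2m$ we have $g_t=0$. For $2m<t\le N-2$, the indicator can change only if $-z_t\in[Y_{t+1},Y_t]$. These intervals have disjoint interiors, and these $z_t$ share one continuous law, so the probabilities sum to at most one. Consequently,
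$$|f'(\theta)-f'(1)|\le\Delta+(N\Delta)^2+\Pr(\Omega^c)=o(m^{-2})\qquad(0\le\theta\le1).$$
By this bound, (10), and (11), we can fix $m$ with $f'(1)>0$ and $f(1)>1-p$.

By continuity, there is $\kappa\in(0,1/2)$ such that $\partial_\theta\sigma(q,1)>0$ and $\sigma(q,1)>1-p$ for all $q\in[1-\kappa,1]^{N-1}$. For these $q$, log-concavity makes $\theta=1$ the unique maximizer of $\sigma(q,\cdot)$ on $[-1,1]$.

*Step 5: Positive $\eta$.* Suppose the lemma fails for a sequence $\eta_j\to0$, at states $x^j\in\mathcal T$. Pass to a subsequence with $q^j\to q$. The violation probability of the plan $(1,0,\dots,0)$ tends to $1-\sigma(q,1)<p$. Thus $P^*(x^j)\le p$ for large $j$, and the failure must come from plans $\mathbf u^j$ with
$$u_0^j<1-\kappa,\qquad\limsup_jP(x^j,\mathbf u^j)\le1-\sigma(q,1).$$

By (9), a subsequence of these plans converges to $(\theta,0,\dots,0)$ with $\theta\le1-\kappa$. In the limit model, each constraint on $y$ holds with equality with probability zero. So the probability that $\mathbf u^j$ respects the upper bound on $y$ tends to $\sigma(q,\theta)$. This gives $\sigma(q,\theta)\ge\sigma(q,1)$, contradicting the uniqueness of the maximizer. ∎

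## Appendix C: Proof of Lemma 3

The case $k=0$ is immediate. Fix $1\le k\le N$. For $\mathbf w\in\mathbb R^{nk}$, let $\varphi(\mathbf w)$ be the success probability of the plan when the first $k$ disturbances are set to $\mathbf w$. This function is log-concave [7], takes values in $[0,1]$, and satisfies $\mathbb E\varphi=1-p$. Zero input keeps the state in $\mathcal X_f$, so
$$1-P\big(\mathcal S^k(x,\mathbf u)\big)\ge\varphi(0).$$

Since $\varphi\le1$ and $\varphi$ is log-concave,
$$\varphi(\mathbf w)+\varphi(-\mathbf w)\le1+\varphi(\mathbf w)\varphi(-\mathbf w)\le1+\varphi(0)^2.$$
Taking expectations and using symmetry gives $\varphi(0)\ge\sqrt{1-2p}$.

For $k=N$, the function $\varphi$ is an indicator. Hence $\varphi(0)=1$ and $\bar x_N\in\mathcal X_f$, which proves the claims for $k\ge N$.

It remains to show $\varphi(0)\ge e^{-1}$. The convex set $\{\varphi>0\}$ has probability greater than $1/2$. By symmetry it lies in no half-space bounded by a hyperplane through the origin, so the origin is an interior point. A supergradient $\gamma$ of $\log\varphi$ at the origin yields
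$$\varphi(\mathbf w)\le\min\{1,\varphi(0)e^{\zeta}\},\qquad\zeta=\gamma^\top\mathbf w.$$

The variable $\zeta$ is zero or has a symmetric log-concave density. In the second case its law is a mixture of uniform laws on intervals $[-l,l]$. For every $l>0$,
$$\int_{-l}^l\min\{1,e^{z-1}\}\,dz\le l.$$
Indeed, for $l\ge1$ the integral is at most $1+(l-1)$. For $l\le1$ it equals $2e^{-1}\sinh l\le2e^{-1}l\sinh1<l$.

In both cases $\mathbb E\min\{1,e^{\zeta-1}\}\le1/2$. So $\varphi(0)\le e^{-1}$ would imply $1-p\le1/2$, a contradiction. ∎

## Appendix D: Proof of Lemma 4

The controller may be discontinuous. We therefore study limits of closed-loop trajectories, as in the robustness theory of difference inclusions [13].

Choose a norm with $\|Ax\|\le\mu\|x\|$ for some $\mu\in(0,1)$, and write $\bar w=\sup_j\|w_j\|$. Since $\mathcal U$ and $\mathcal W$ are bounded, there is $\beta>0$ with
$$\|x_t\|\le\mu^t\|x_0\|+\beta.\tag{12}$$

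*Step 1: The safe set.* By Lemma 3, $\bar F(x,\mathbf u)=0$ exactly when $P(x,\mathbf u)=0$. Hence $\mathcal X_S=\{P^*=0\}=\{M=0\}$, and this set contains $\mathcal X_f$.

On $\mathcal X_S$, the function $V(x)=J(x,\pi(x))$ is the minimum of $J$ over the plans of zero risk. It is convex and at least $\|x\|_Q^2$. On $\mathcal X_f$ it is at most $J(x,0)=\|x\|_{Q_f}^2$. The shifted plan again has zero risk, so the undisturbed successor $\bar x^+$ lies in $\mathcal X_S$ and
$$V(\bar x^+)\le V(x)-\|x\|_Q^2.\tag{13}$$

A nonnegative convex function that is $O(\|x\|^2)$ near the origin has Lipschitz constant $O(\varrho)$ on the ball of small radius $\varrho$. Also $\|\bar x^+\|=O(\|x\|)$ by (13). For small $x$ and $w$, this gives
$$V(\bar x^++Gw)\le V(x)-\|x\|_Q^2+C_1(\|x\|+\|w\|)\|w\|\le(1-\alpha)V(x)+C_2\|w\|^2$$
with constants $C_1,C_2$ and $\alpha\in(0,1)$. A small sublevel set of $V$ is therefore invariant under small disturbances. After increasing $\mu<1$ if necessary, there are $r,\delta_0,C_3>0$ such that
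$$\|x_0\|<r,\ \ \bar w\le\delta_0\quad\Longrightarrow\quad\|x_t\|\le C_3\mu^t\|x_0\|+C_3\bar w.\tag{14}$$

*Step 2: $\pi$ is continuous at every point of $\mathcal X_S$.* Write the success event of $\mathcal S^k(x,\mathbf u)$ as
$$\{\mathbf w\in\mathcal W^N:\ H_i\mathbf w\le h_i-\chi_{ik}(x,\mathbf u)\ \text{ for all }i\},\qquad h_i=\max_{\mathbf w\in\mathcal W^N}H_i\mathbf w,$$
with affine functions $\chi_{ik}$. The event is unchanged if $\chi_{ik}$ is replaced by its positive part. Collect the finitely many functions needed in (4) into a vector $\chi$. Then
$$\chi(x,\mathbf v)\le\chi(x,\mathbf u)_+\quad\Longrightarrow\quad\bar F(x,\mathbf v)\le\bar F(x,\mathbf u).\tag{15}$$

Let $x^j\to x\in\mathcal X_S$, so that $M(x^j)\to0$. For large $j$, the polytope
$$\{\mathbf v\in\mathcal U^N:\ \chi(x^j,\mathbf v)\le\chi(x^j,\pi(x^j))_+\}$$
is nonempty and, by (15), consists of minimizers of $\bar F(x^j,\cdot)$. Since $\pi(x)$ has zero risk and the disturbance has full support on $\mathcal W$, we have $\chi(x,\pi(x))\le0$. Thus $\pi(x)$ violates the inequalities of this polytope by $O(\|x^j-x\|)$.

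Hoffman's bound [14] states that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix, which here does not depend on $j$. So these polytopes contain plans $\mathbf v^j\to\pi(x)$, and
$$J(x^j,\pi(x^j))\le J(x^j,\mathbf v^j)\to J(x,\pi(x)).$$
Every limit point $\mathbf u$ of $\pi(x^j)$ therefore satisfies $\bar F(x,\mathbf u)=0$ and $J(x,\mathbf u)\le J(x,\pi(x))$. By uniqueness, $\mathbf u=\pi(x)$.

*Step 3: Uniform entry into a small ball.* We claim that there are $\delta\in(0,\delta_0]$ and $t_*$ such that, if $\|x_0\|\le2\beta$ and $\bar w\le\delta$, then $\|x_t\|<r$ for some $t\le t_*$.

Suppose not. By (12) and a diagonal argument, there is a bounded undisturbed trajectory $(x_t,\mathbf u_t)$ with $\|x_t\|\ge r$ for all $t$ that is a pointwise limit of closed-loop trajectories. Let $\Gamma$ be the closure of $\{(x,\pi(x)):M(x)\le2\}$. At each time, either $(x_t,\mathbf u_t)\in\Gamma$, or $\mathbf u_t=0$ and $M(x_t)\ge2$.

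The second alternative cannot hold forever, because zero input drives the state into $\mathcal X_f$. In the first alternative, continuity gives $\bar F(x_t,\mathbf u_t)=M(x_t)\le2$, and (4) gives
$$M(x_{t+1})\le\bar F\big(\mathcal S(x_t,\mathbf u_t)\big)\le M(x_t)/\rho<2.$$
So the trajectory eventually stays in $\Gamma$, and $M(x_t)\to0$.

Now take a pointwise limit of its time shifts. This is an undisturbed trajectory in $\Gamma$ whose states lie in $\mathcal X_S$ and have norm at least $r$. By Step 2 its plans are given by $\pi$. Then (13) forces it to converge to the origin, a contradiction.

*Step 4: The ISS estimate.* If $\bar w>\delta$, then (12) gives the estimate because $\beta\le(\beta/\delta)\bar w$. If $\bar w\le\delta$ and $\|x_0\|<r$, use (14).

Otherwise, let $t_0$ be the first time with $\mu^{t_0}\|x_0\|\le\beta$. By (12) and Step 3, $\|x_{t_1}\|<r$ for some $t_1\le t_0+t_*$. For $t\le t_1$ we have
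$$\mu^t\|x_0\|\ge c_0:=\mu^{t_*}\min\{r,\mu\beta\},$$
so (12) gives $\|x_t\|\le(1+\beta/c_0)\mu^t\|x_0\|$. Applying (14) from time $t_1$ onward completes the estimate. ∎

## References

[1] M. Fink, T. Brüdigam, D. Wollherr, and M. Leibold, "Minimal constraint violation probability in model predictive control for linear systems," arXiv preprint, February 2024.

[2] T. Brüdigam, V. Gaßmann, D. Wollherr, and M. Leibold, "Minimization of constraint violation probability in model predictive control," *Int. J. Robust Nonlinear Control*, 2021. arXiv:2006.02337.

[3] M. Lorenzen, F. Dabbene, R. Tempo, and F. Allgöwer, "Constraint-tightening and stability in stochastic model predictive control," *IEEE Trans. Autom. Control*, 2017. arXiv:1511.03488.

[4] L. Hewing and M. N. Zeilinger, "Stochastic model predictive control for linear systems using probabilistic reachable sets," *IEEE Conf. Decision and Control*, 2018. arXiv:1805.07145.

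[5] J. Köhler and M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint," arXiv:2203.01073, 2022.

[6] M. Fiacchini, M. Mammarella, and F. Dabbene, "Recursive feasibility for stochastic MPC and the rationale behind fixing flat tires," arXiv:2504.17718, 2025.

[7] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[8] A. P. Vinod and M. M. K. Oishi, "Stochastic reachability of a target tube: Theory and computation," arXiv:1810.05217, 2018.

[9] E. Zafiriou and H.-W. Chiou, "Output constraint softening for SISO model predictive control," Tech. Rep. 93-13, University of Maryland, 1993.

[10] A. Saberi, J. Han, and A. A. Stoorvogel, "Constrained stabilization problems for linear plants," *Automatica*, vol. 38, 2002.

[11] A. Zheng and M. Morari, "Stability of model predictive control with soft constraints," Tech. Rep. CDS 93-025, California Institute of Technology, 1994.

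[12] B. D. O. Anderson and J. B. Moore, "Linear system optimisation with prescribed degree of stability," *Proc. IEE*, vol. 116, 1969.

[13] C. M. Kellett and A. R. Teel, "Smooth Lyapunov functions and robustness of stability for difference inclusions," *Syst. Control Lett.*, vol. 52, 2004.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
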